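# Power laws for the dimension-free evaluation complexity of nonlinear systems with a bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations of a function and its Jacobian are needed to halve the residual of a square nonlinear system. The Jacobian is assumed to be $L$-Lipschitz, with singular values in $[M_0,M_1]$, on the whole space. Let $\kappa=M_1/M_0>1$, and let $R\ge1$ bound the initial residual in units of $M_0^2/L$. We prove that the optimal cost, in the worst case over all dimensions, lies between $c_\kappa R^{1-\kappa^{-\gamma}}$ and $10R^{1-\kappa^{-\Gamma}}$, where $\gamma$ and $\Gamma$ are positive absolute constants. The exponent is therefore positive for every $\kappa>1$, has exact order $\kappa-1$ as $\kappa\to1$, and tends to $1$ at a polynomial rate as $\kappa\to\infty$. The lower bound holds for all randomized methods when the dimension is large. The upper bound is attained by deterministic extrapolation methods.

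**Keywords:** Nonlinear equations; Evaluation complexity; Condition number; Adaptive radius; Lower bounds.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and consider the system

$$F(x)=0. \tag{1}$$

Write $f=\frac12\|F\|^2$, $F_k=F(x_k)$ and $J_k=J(x_k)$. All norms are Euclidean. A trust-region method for (1) obtains a trial step $d_k$ by minimizing $m_k(d)=\frac12\|F_k+J_kd\|^2$ over $\|d\|\le\Delta_k$. To save work, Zhang and Wang [18] and Fan and Pan [5] tied the radius to the current residual. Amini, Esmaeili and Kimiaei [2] combined this idea with the nonmonotone technique of Grippo, Lampariello and Lucidi [6]. Their method, NATR, uses

$$\bar f_k=\max_{0\le j\le\min\{k,N\}}f(x_{k-j}),\qquad \Delta_k=c^{p}\sqrt{2\bar f_k}, \tag{2}$$

where $c\in(0,1)$ and $p\ge0$ is the first integer for which

$$\bar f_k-f(x_k+d_k)\ge\mu\,\big(m_k(0)-m_k(d_k)\big). \tag{3}$$

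They study convergence when $J$ is bounded, uniformly nonsingular and Lipschitz, and they point out that no general rule for the radius is known. This raises the question of how small the cost can be made under such hypotheses, by any radius rule or by any other method.

Suppose that $J$ is $L$-Lipschitz and has singular values in $[M_0,M_1]$. The problem has two scale-free parameters,

$$\kappa=\frac{M_1}{M_0},\qquad R=\frac{L\|F(x_0)\|}{M_0^2}. \tag{4}$$

The methods of Nesterov [12] and of Polyak and Tremba [14] reach the region of quadratic convergence in $O(1+R)$ steps. For affine systems, and for strongly monotone systems with modulus $M_0$, the cost of halving the residual is bounded in terms of $\kappa$ alone. Su, Zhang and Zhao [15] obtain a dimension-free bound that needs no Lipschitz constant for uniformly nondegenerate gradient maps.

On the side of lower bounds, Yudin and Gasnikov [17] treat the global phase of Gauss–Newton type methods. Their hard instances are built from one equation in many unknowns, rather than from a square nonsingular Jacobian. Jang and Ryu [7] give lower bounds for computing fixed points with higher derivatives.

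**Contribution.** Let $T(R,\kappa)$ be the optimal number of evaluations of $(F,J)$ needed to halve the residual, in the worst case over all dimensions, when the bounds on $J$ hold on all of $\mathbb R^n$. We prove that there is an absolute constant $\gamma>0$ such that

$$c_\kappa\,R^{\,1-\kappa^{-\gamma}}\ \le\ T(R,\kappa)\ \le\ 10\,R^{\,1-\kappa^{-2000}}\qquad(\kappa>1,\ R\ge1), \tag{5}$$

with $c_\kappa>0$. The main part of (5) is the lower bound at a *fixed* condition number. Three consequences are:

- However close $\kappa>1$ is to $1$, no method has a global linear rate that depends only on $\kappa$.
- As $\kappa\to1$, the optimal exponent of $R$ has exact order $\kappa-1$.
- For every $\epsilon>0$, a condition number polynomial in $1/\epsilon$, and independent of $R$, already forces a cost of order $R^{1-\epsilon}$.

We also show that NATR, with exact subproblem solutions, $c=1/2$ and $\mu\le1/10$, can need order $R$ iterations for every $\kappa>1$.

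**Organization.** Section 2 fixes the problem class and describes two extrapolation algorithms. Section 3 bounds their cost. Section 4 constructs the hard systems and proves (5). Section 5 states what remains open.

## 2 Motivation and algorithmic structure

We use the following assumptions.

**(H1)** $M_0\|d\|\le\|J(x)d\|\le M_1\|d\|$ for all $x,d\in\mathbb R^n$, where $M_0>0$.

**(H2)** $J$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

These are global versions of the hypotheses on $F$ in [2]. Requiring them globally strengthens the lower bound, and our proofs of the upper bounds use the global form.

Replacing $F$ by $x\mapsto(L/M_0^2)F(x_0+M_0x/L)$, we may assume that $M_0=L=1$, $M_1=\kappa$ and $x_0=0$. Let $\mathcal F_n(R,\kappa)$ be the class of these normalized maps with $\|F(0)\|\le R$. Hadamard's theorem states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism [13, Theorem 5.3.10]. Hence

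$$\|x-x'\|\le\|F(x)-F(x')\|\le\kappa\|x-x'\|. \tag{6}$$

A *method* knows $n$, $R$ and $\kappa$, and evaluates the pair $(F,J)$ at adaptively chosen points. It may use randomness, and all other computation is free. It succeeds when it evaluates a point with $\|F(x)\|\le\frac12\|F(0)\|$. We define $T(R,\kappa)$ as the least $T$ such that, for every $n$, some method succeeds within $T$ evaluations with probability at least $2/3$ on every $F\in\mathcal F_n(R,\kappa)$.

In this section and the next, $F$ is normalized. The Jacobian predicts $F$ reliably over distances of order one.

**Lemma 1.** *Let $y\in\mathbb R^n$ and $D=\|F(x)-y\|$. The damped Newton step*

$$x^+=x-\frac{J(x)^{-1}(F(x)-y)}{\max\{1,D\}} \tag{7}$$

*satisfies $\|F(x^+)-y\|\le D-\frac12$ if $D\ge1$, and $\|F(x^+)-y\|\le\frac12D^2$ if $D\le1$.*

*Proof.* The step has length at most $\min\{1,D\}$, and the linearization error is at most half the squared length. □

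Over longer distances we use secant predictors, as in numerical continuation [1]. Two facts make them useful. The first is a midpoint estimate of the kind proved by John [8, 9]. We derive it from the reflection argument in Väisälä's proof of the Mazur–Ulam theorem [16].

**Lemma 2.** *Let $\delta=\kappa-1\in(0,1]$. For all $a,b\in\mathbb R^n$,*

$$\Big\|F\Big(\frac{a+b}2\Big)-\frac{F(a)+F(b)}2\Big\|\le6\delta\|a-b\|.$$

*Proof.* Let $E$ be the left side. Put $z=(a+b)/2$, $\psi(x)=2z-x$ and $\tilde\psi(y)=F(a)+F(b)-y$. Define

$$g_0=\psi\circ F^{-1}\circ\tilde\psi\circ F,\qquad g_{i+1}=\psi\circ g_i^{-1}\circ\psi\circ g_i.$$

Each $g_i$ fixes $a$ and $b$, and both $g_i$ and $g_i^{-1}$ are $\kappa^{2^i}$-Lipschitz. For $\lambda_i=\|g_i(z)-z\|$ this gives

$$\lambda_0\ge\frac{2E}{\kappa},\qquad \lambda_{i+1}\ge\frac{\|\psi(g_i(z))-g_i(z)\|}{\kappa^{2^i}}=\frac{2\lambda_i}{\kappa^{2^i}},\qquad \lambda_i\le\frac{\kappa^{2^i}+1}{2}\|a-b\|.$$

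Thus $E\le2^{-i-1}\kappa^{2^i}\lambda_i$. Choose $i$ with $1/(2\delta)<2^i\le1/\delta$. Then $\kappa^{2^i}\le e$, so $E\le\frac12e(e+1)\delta\|a-b\|\le6\delta\|a-b\|$. □

The second fact is that a Lipschitz curve cannot bend at most places and most scales. It is Bessel's inequality for the Haar system, and the same principle underlies [10].

**Lemma 3.** *Let $z_0,\dots,z_{2^m}\in\mathbb R^n$ satisfy $\|z_{i+1}-z_i\|\le\ell$. For a dyadic interval $I=[a,b]\subset[0,2^m]$ of length at least $2$, with midpoint $c$, put $h_I=(c-a)\ell$. Then*

$$\sum_I\frac{\|z_a-2z_c+z_b\|^2}{2h_I}\le2^m\ell.$$

*Proof.* Put $E[a,b]=\|z_b-z_a\|^2/((b-a)\ell)$. By the parallelogram law, the term for $I$ equals $E[a,c]+E[c,b]-E[a,b]$. The sum telescopes, and $E[i,i+1]\le\ell$. □

Both algorithms take a point $x$, at which $(F,J)$ is known, and a target $y$. They return a point at which $(F,J)$ has been evaluated. Throughout, $D=\|F(x)-y\|$.

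**Algorithm 1** HALVE$(x,y)$, for $0<\kappa-1\le1/60$, with $k=\lfloor1/(60(\kappa-1))\rfloor$.

1. If $D\le1$, return the point (7).
2. Set $y'=F(x)+2^{-k}(y-F(x))$.
3. Set $x'=\mathrm{HALVE}(\mathrm{HALVE}(x,y'),y')$.
4. Return $x^+=x+2^k(x'-x)$.

**Algorithm 2** REACH$(x,y)$, for any $\kappa$, with $m=\lceil264\kappa^2\rceil$.

1. If $D\le4^m$, apply (7) until $\|F(x)-y\|\le1$, and return the last point.
2. Set $\ell=2^{-m}D$, $x_0=x$, and $y_i=F(x)+i2^{-m}(y-F(x))$ for $0\le i\le2^m$.
3. Run TRACK$(0,2^m)$ and return $x_{2^m}$.

The subroutine TRACK$(a,b)$ computes $x_b$ from $x_a$. If $b=a+1$, it sets $x_b=\mathrm{REACH}(x_a,y_b)$. Otherwise, with $I=[a,b]$, $c=(a+b)/2$ and $h_I=(c-a)\ell$, it proceeds as follows.

1. Run TRACK$(a,c)$, and evaluate the trial point $\hat x=2x_c-x_a$.
2. If $\|F(\hat x)-y_b\|\le h_I/2$, *accept* $I$ and set $x_b=\mathrm{REACH}(\hat x,y_b)$.
3. Otherwise, *reject* $I$ and run TRACK$(c,b)$.

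**Remark 1.** As in (2), the step lengths range over a geometric ladder of scales tied to the residual, and $\|F\|$ is not required to decrease at every step. The difference is that the direction of a long step is learned from shorter steps, instead of being read from one Jacobian.

## 3 Convergence theory

We now bound the number of evaluations made by the two algorithms.

**Theorem 4.** *Suppose that (H1) and (H2) hold in normalized form, with $0<\delta=\kappa-1\le1/60$. Then Algorithm 1 returns $x^+$ with $\|F(x^+)-y\|\le D/2$, using at most $4\max\{1,D\}^{120\delta}$ evaluations.*

*Proof.* We show by induction on $j$ that, if $D\le2^{jk}$, the algorithm is correct and uses at most $2^{j+1}-1$ evaluations. Lemma 1 covers $D\le1$.

If $D>1$, both inner calls start with a residual at most $2^{(j-1)k}$. This gives the evaluation count, and also $\|F(x')-y'\|\le2^{-k}D/4$. By (6), the vector $w=x'-x$ satisfies $\|w\|\le\frac542^{-k}D$.

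Put $Q(d)=F(x+d)-F(x)$. Lemma 2, with $a=x$ and $b=x+2^{i+1}w$, gives

$$\|2^{-i-1}Q(2^{i+1}w)-2^{-i}Q(2^iw)\|\le12\delta\|w\|.$$

Summing over $0\le i<k$ yields $\|Q(2^kw)-2^kQ(w)\|\le15k\delta D\le D/4$. Since

$$F(x^+)-y=\big(Q(2^kw)-2^kQ(w)\big)+2^k\big(F(x')-y'\big),$$

the new residual is at most $D/2$. Finally, take the least admissible $j$ and use $k\ge1/(120\delta)$. □

**Theorem 5.** *Suppose that (H1) and (H2) hold in normalized form, and put*

$$\alpha=1-\frac1{10(m+1)}\le1-\frac1{2660\kappa^2}.$$

*Then Algorithm 2 returns a point whose residual with respect to $y$ is at most $1$, using at most $8D^\alpha$ evaluations.*

*Proof.* If $D\le4^m$, Lemma 1 bounds the cost by $2D\le2\cdot2^{1/5}D^\alpha$.

Let $D>4^m$, so that $\ell>2^m\ge12\kappa$. Every recursive call starts with a residual at most $D/2$, so we may assume the theorem for these calls. Put $z_i=F^{-1}(y_i)$. By (6), $\|z_{i+1}-z_i\|\le\ell$, and each computed $x_i$ is within distance $1$ of $z_i$.

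If $I$ is rejected, then

$$\frac{h_I}2<\|F(\hat x)-y_b\|\le\kappa\big(\|z_a-2z_c+z_b\|+3\big).$$

Since $h_I\ge12\kappa$, it follows that $\|z_a-2z_c+z_b\|\ge h_I/(4\kappa)$. Lemma 3 gives

$$\sum_{I\text{ rejected}}h_I\le32\kappa^2D. \tag{8}$$

Call the cell $[i,i+1]$ *visited* if TRACK$(i,i+1)$ is run, and let $\nu$ be the fraction of visited cells. Each digit $1$ in the binary expansion of a visited index $i$ corresponds to a rejected interval whose right half contains the cell. By (8), the visited cells with at least $m/4$ such digits form a fraction at most $128\kappa^2/m$ of all cells. By Chebyshev's inequality, the cells with fewer such digits form a fraction at most $4/m$. Hence $\nu\le1/2$.

The visited cells and the right halves of the accepted intervals partition $[0,2^m]$. The corresponding recursive calls start with residuals at most $\ell+1\le13\ell/12$ and $h_I/2$, respectively. Denote these bounds by $D_i$. Then $D_i\ge2^{-m-1}D$ and

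$$\sum_iD_i\le\Big(\frac{13\nu}{12}+\frac{1-\nu}2\Big)D\le0.8D.$$

Consequently $\sum_iD_i^\alpha\le0.8\cdot2^{1/10}D^\alpha\le0.86D^\alpha$. The trial points cost fewer than $2^m\le D^\alpha$ further evaluations. The total is at most $(8\cdot0.86+1)D^\alpha\le8D^\alpha$. □

**Remark 2.** Let $\beta=\min\{120(\kappa-1),\,1-1/(2660\kappa^2)\}$. Counting the initial evaluation and at most one extra Newton step, the two theorems give

$$T(R,\kappa)\le10R^{\beta}\qquad(R\ge1). \tag{9}$$

Repeated halving followed by Newton's method reaches a normalized residual $\epsilon\le1/4$ in $O_\kappa(R^\beta)+O(\log\log(1/\epsilon))$ evaluations.

## 4 Worst-case systems

The hard systems reveal only one new coordinate per evaluation. This principle, and the random rotation that enforces it, are taken from Nemirovski and Yudin [11] and Carmon, Duchi, Hinder and Sidford [4]. The difficulty here is to obtain arbitrarily long chains in a square system whose condition number stays fixed. We do so by joining copies of one planar map along a binary tree.

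**Definition.** Let $\rho\ge2$ and $K>1$. A $C^2$ map $\Phi:(u,v)\mapsto(s,y)$ of $\mathbb R^2$ is a *$(\rho,K)$-gate* if it has the following properties.

**(G1)** For some $\eta\in(0,1]$, $\Phi$ is the identity on $[-1,1]\times[-\eta,\eta]$. Moreover, $|v|\le1$ implies $|s|\le\rho$.

**(G2)** The map $(z,\lambda)\mapsto\lambda\Phi(z/\lambda)$ has bounded first and second derivatives on $\mathbb R^2\times[1,\infty)$. Equivalently, $\Phi'$, $\Phi''$, $\Phi(z)-\Phi'(z)z$, $\Phi''(z)[z,\cdot]$ and $\Phi''(z)[z,z]$ are bounded.

**(G3)** There is $P\in[1,K]$ with the following property. Put $w(t)=P$ for $|t|\le1$ and $w(t)=1$ otherwise. At every point, and for all vectors $(\dot s,\dot y)=\Phi'(u,v)(\dot u,\dot v)$,

$$\frac{\dot s^2}{w(s/\rho)^2}+\frac{\dot y^2}{K^2}\le\frac{\dot u^2}{w(u)^2}+\frac{\dot v^2}{w(v)^2},\qquad w(u)^2\dot u^2+w(v)^2\dot v^2\le w(s/\rho)^2\dot s^2+K^2\dot y^2.$$

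Property (G1) will double the length of the chain while multiplying the scale by $\rho$. Property (G3) will prevent distortion from accumulating along the tree.

Given a gate, put $r_j=\rho^j$ and define maps $G_j$ of $\mathbb R^{2^j}$ recursively. Let $G_0$ be the identity. If $G_j(x')=(u,Y')$ and $G_j(x'')=(v,Y'')$, where $u$ and $v$ are the first coordinates, set

$$G_{j+1}(x',x'')=(s,Y',y,Y''),\qquad (s,y)=r_j\Phi(u/r_j,v/r_j).$$

Write $s_j$ for the first component of $G_j$, and $\Pi_t$ for the orthogonal projection onto the first $t$ coordinates.

**Lemma 6.** *For every $j\ge0$ the following hold.*

(a) *The singular values of $G_j'$ lie in $[1/K,K]$.*

(b) *$\|G_j''\|\le2K^4\sup\|\Phi''\|$.*

(c) *If $1\le t\le2^j$ and $|x_i|\le\eta$ for all $i\ge t$, then*

$$G_j(x)-x=\Pi_t\big(G_j(\Pi_tx)-\Pi_tx\big)\qquad\text{and}\qquad|s_j(x)|\le r_j.$$

*Proof.* (a) Write $G_j'(x)d=(\dot s,\dot Y)$ and $w_j=w(s_j(x)/r_j)$. We claim that

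$$\frac{\dot s^2}{w_j^2}+\frac{\|\dot Y\|^2}{K^2}\le\|d\|^2\le w_j^2\dot s^2+K^2\|\dot Y\|^2.$$

This is clear for $j=0$. For $j+1$, add the inequalities for the two copies of $G_j$ and apply (G3) at $(u/r_j,v/r_j)$. Since $w_j\le K$, the claim implies (a).

(b) Write $G_j=\Psi_{j-1}\circ\dots\circ\Psi_0$, where $\Psi_i$ applies $r_i\Phi(\cdot/r_i)$ to disjoint pairs of coordinates. Then $\|\Psi_i''\|\le\rho^{-i}\sup\|\Phi''\|$. The partial composition $B_i=\Psi_{i-1}\circ\dots\circ\Psi_0$ is a direct sum of copies of $G_i$. By the chain rule,

$$G_j''[d,d']=\sum_{i<j}G_j'\,(B_{i+1}')^{-1}\,\Psi_i''[B_i'd,B_i'd'].$$

Now use (a) and $\rho\ge2$.

(c) By (G1) and induction, $G_j$ is the identity on $[-\eta,\eta]^{2^j}$. The assertion is clear for $j=0$. Consider $G_{j+1}$ at $x=(x',x'')$.

If $t\le2^j$, then $G_j(x'')=x''$, so $|v|\le\eta$, while $|u|\le r_j$ by induction. The gate therefore acts as the identity, and $G_{j+1}(x)=(G_j(x'),x'')$. The same holds at $\Pi_tx$, and the assertion follows from the one for $x'$.

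If $t>2^j$, apply the induction hypothesis to $x''$ with index $t-2^j$. It shows that $v$ has the same value at $x$ and at $\Pi_tx$, and that $|v|\le r_j$. The gate changes only coordinates $1$ and $2^j+1\le t$, which gives the identity in (c). Finally, $|s|\le r_{j+1}$ by (G1). □

**Theorem 7.** *Suppose that a $(\rho,K)$-gate exists and that $\kappa>K^2$. Then there is $c>0$ such that*

$$T(R,\kappa)\ge c\,R^{\log2/\log\rho}\qquad(R\ge1).$$

*Proof.* Fix $j$ and put $T=2^j$. Let $U$ be a uniformly random $n\times T$ matrix with orthonormal columns $U_1,\dots,U_T$.

To deal with evaluation points far from the origin, we dilate the chain there. Choose a smooth function $\lambda\ge1$ on $[0,\infty)$ with $\lambda(t)=1$ for $t\le1$ and $\lambda(t)=t$ for $t\ge2$. For a large number $Z$, put $\Lambda(x)=\lambda(\|x\|/Z)$, so that $\|x\|/\Lambda(x)\le2Z$. Define

$$F(x)=x+\Lambda(x)\,U\big(G_j(\xi)-\xi\big)-3r_jU_1,\qquad \xi=\xi(x)=\frac{U^Tx}{\Lambda(x)}. \tag{10}$$

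*The constants of $F$.* Property (G2) passes to compositions and direct sums, and hence to $G_j$. The first and second derivatives of $\Lambda$ are $O(1/Z)$. Therefore, with error constants that depend on $j$ and the gate but not on $n$,

$$F'(x)=I-UU^T+UG_j'(\xi)U^T+O(1/Z),\qquad \|F''\|\le\sup\|G_j''\|+O(1/Z).$$

By Lemma 6, for large $Z$ the map $F$ satisfies (H1) and (H2) with

$$M_0=\kappa^{-1/2},\qquad M_1=\kappa^{1/2},\qquad L=2K^4\sup\|\Phi''\|+1.$$

Also $\|F(0)\|=3r_j$. We take $Z$ so large that $M_0Z\ge5r_j$. Then $\|F(x)\|\ge2r_j$ whenever $\|x\|\ge Z$.

*The information gained by a method.* Fix the random choices of the method. Let $F^{[t]}$ be the map (10) with $G_j(\xi)-\xi$ replaced by $\Pi_t(G_j(\Pi_t\xi)-\Pi_t\xi)$. It depends only on $U_1,\dots,U_t$. Consider the auxiliary run in which the $t$-th evaluation is answered by $F^{[t]}$. Its $t$-th point $x_t$ depends only on $U_1,\dots,U_{t-1}$.

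Conditionally on these columns, each $U_i$ with $i\ge t$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\,\xi_i(x_t)^2\le4Z^2/(n-T)$. By Markov's inequality, the event

$$|\xi_i(x_t)|<\eta\quad\text{for all }1\le t\le i\le T \tag{11}$$

has probability at least $1-4Z^2T^2/(\eta^2(n-T))$. This exceeds $1/2$ for large $n$.

On the event (11), Lemma 6(c) shows that $F=F^{[t]}$ near $x_t$, so the true run coincides with the auxiliary run. If $\|x_t\|\le Z$, then $\Lambda(x_t)=1$ and

$$U_1^TF(x_t)=s_j(\xi(x_t))-3r_j\le-2r_j.$$

Thus all $T$ points have residual at least $\frac23\|F(0)\|$. Averaging over the random choices of the method, we find a matrix $U$ on which it fails with probability greater than $1/2$.

After normalization, $F$ belongs to $\mathcal F_n(3L\kappa\rho^j,\kappa)$. Hence $T(3L\kappa\rho^j,\kappa)>2^j$ for every $j$. Since $L$ does not depend on $j$, the theorem follows. □

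**Remark 3.** The proof uses only that an answer is determined by $F$ near the evaluation point. Any further local information, such as higher derivatives where they exist, therefore does not help. The same bound holds for the number of rounds when $q$ points are evaluated in each round, with $q$ independent of $n$. The union bound for (11) merely gains a factor $q$.

It remains to construct gates. The first has $K$ close to $1$. It is the classical slow spiral (see [8]), corrected so that it is rigid across the two coordinate axes.

**Lemma 8.** *There is an absolute constant $C$ such that, for every $K\in(1,2]$, a $(\rho,K)$-gate exists with $\log\rho\le C/(K-1)$.*

*Proof.* Let $\tau>0$ be small. Composing a fixed smooth step function with a small multiple of $\tau\log(t/4)$ gives a smooth function $\vartheta:[0,\infty)\to[0,1]$ with

$$\vartheta=0\text{ on }[0,4],\qquad\vartheta=1\text{ on }[\rho-3,\infty),\qquad t|\vartheta'|+t^2|\vartheta''|\le\tau, \tag{12}$$

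where $\log\rho=O(1/\tau)$. Identify $(u,v)$ with $z=u+iv$, and put $\Phi_0(z)=ze^{-i\pi\vartheta(|z|)/2}$. Then $\Phi_0'$ is within $O(\tau)$ of a rotation, and $\Phi_0''=O(\tau)$.

Let $\nu(u)=i\,\partial_u\Phi_0(u,0)/|\partial_u\Phi_0(u,0)|$ be the unit normal to the image of the $u$-axis, and put

$$\Phi_1(u,v)=\Phi_0(u,0)+v\,\nu(u).$$

On the strip $|v|\le2$, the difference $\Phi_1-\Phi_0$ and its first derivatives are $O(\tau)$. The difference vanishes there when $|u|\le3$ or $|u|\ge\rho-3$. Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define

$$E=\chi(v)(\Phi_1-\Phi_0),\qquad\Phi(z)=\Phi_0(z)+E(z)+iE(-iz).$$

Taking $\tau$ to be a small multiple of $K-1$ puts the singular values of $\Phi'$ in $[1/K,K]$. Thus $\Phi$ is a diffeomorphism. It is the identity on $[-1,1]^2$, and it equals $(v,-u)$ for $|z|\ge\rho$. In particular it preserves the disc of radius $\rho$. So $|s|>\rho$ implies that $(s,y)=(v,-u)$ near the point in question. This proves (G1) and (G2).

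We check (G3) with $P=K$. It is immediate when $|s|>\rho$, so let $|s|\le\rho$. If $|u|,|v|\le1$, then $\Phi$ is the identity. If $|u|,|v|>1$, then (G3) is the bound on the singular values.

If $|v|\le1<|u|$, then $\Phi=\Phi_1$, so $\partial_v\Phi$ is a unit vector orthogonal to $\partial_u\Phi$. Therefore $\dot s^2+\dot y^2=a^2\dot u^2+\dot v^2$ with $a\in[1/K,K]$, and both inequalities follow. The case $|u|\le1<|v|$ is symmetric, because $\Phi(z)=i\Phi_1(-iz)$ there. □

The second gate has $\rho$ close to $2$, so the chain grows almost as fast as the scale.

**Lemma 9.** *There is an absolute constant $q>0$ such that, for every sufficiently small $\epsilon>0$, a $(2+9\epsilon,K)$-gate exists with $K\le\epsilon^{-q}$.*

*Proof.* Fix $\epsilon\in(0,1/10]$. Subscripts denote partial derivatives. In Steps 1–4, constants may depend on $\epsilon$.

*Step 1: orthogonal coordinates on a square.* Let $S=[-1-\epsilon,1+\epsilon]^2$, and let

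$$\Omega=\Big\{(u,v):u\ge1+2\epsilon+\big((-v-\epsilon)_+/\epsilon\big)^4\Big\}.$$

This set is convex, has a $C^3$ boundary, and is disjoint from $S$. For $z=(u,v)\in S$ with $v\le\epsilon$, put $g(z)=1+2\epsilon-\operatorname{dist}(z,\Omega)$, and let $\theta(z)$ be the second coordinate of the point of $\Omega$ nearest to $z$. For $|v|\le\epsilon$ we have $(g,\theta)=(u,v)$. We can therefore extend both functions to $S$ as odd functions of $z$.

These functions are $C^2$. The gradient of $g$ is an inward unit normal of $\Omega$, and $\theta$ is constant along the normals. Hence

$$\|\nabla g\|=1,\qquad g_u>0,\qquad0\le g_v<1,\qquad\nabla\theta=h\,(-g_v,g_u), \tag{13}$$

where $h$ is continuous and positive. Moreover $g_v>0$ when $|v|>\epsilon$. We also have

$$|g-v|\le1+5\epsilon\quad\text{on }S. \tag{14}$$

By oddness it suffices to check (14) for $v\le0$. The lower bound follows from $g(u,v)\ge g(u,0)-|v|=u+v$. For the upper bound, note that points of $\Omega$ below height $-3\epsilon$ are at distance at least $16$ from $S$. Hence $\operatorname{dist}(z,\Omega)\ge-v-3\epsilon$.

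*Step 2: the map.* Let $\zeta$ be the $C^2$ step function equal to $10a^3-15a^4+6a^5$ for $a\in[0,1]$, to $0$ on the left and to $1$ on the right. Put

$$\sigma(a)=\int_0^a\Big(1-\zeta\Big(\frac{|b|-1}\epsilon\Big)\Big)db,\qquad\chi(v)=\zeta\Big(\frac{|v|-1-\epsilon}\epsilon\Big),\qquad t=(|u|-1)_+,\qquad\omega=\frac1{1+t^4}.$$

Let $\Xi$ be the inverse function of $a\mapsto a+\operatorname{sgn}(a)(|a|-1)_+^3$. From now on, $g$, $\theta$, $h$, $g_u$ and $g_v$ are evaluated at $(\sigma(u),\sigma(v))\in S$. For a parameter $A>0$, define $\Phi=(s,y)$ by

$$\begin{aligned}
\tilde s&=\sigma(v)+\omega\,\big(g-\sigma(v)\big)+\operatorname{sgn}(u)\Big((1-\omega)(1+5\epsilon)+\frac{\epsilon t^3}{(1+t)^3}\Big),\\
s&=(1-\chi(v))\,\tilde s+\chi(v)\operatorname{sgn}(v)(2+7\epsilon)+v-\sigma(v),\\
y&=\Xi\big(\theta-\operatorname{sgn}(u)\,t^3/A\big).
\end{aligned}$$

This map is $C^2$, and it is the identity on $[-1,1]\times[-\epsilon,\epsilon]$. By (14), $|\tilde s|\le2+7\epsilon$. Hence $|s|\le\rho:=2+9\epsilon$ on the strip $|v|\le1+2\epsilon$, which proves (G1).

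On each side of this strip, $s-v$ is constant and $y$ depends only on $u$. Inside the strip, as $u\to\pm\infty$,

$$\Phi(u,v)=(0,-A^{-1/3}u)+W_\pm(1/u,v), \tag{15}$$

where $W_\pm$ is $C^2$ up to $1/u=0$. For $s$ this is visible from the formula. For $y$, the ratio $X=(|y|-1)/t$ solves $X^3+t^{-2}X+t^{-3}(1\mp\theta)=1/A$, and the implicit function theorem applies at $1/t=0$. These facts give (G2).

*Step 3: uniform invertibility.* By (13) and (14),

$$\tilde s_u\ge\omega g_u\sigma'(u)+\frac{3\epsilon t^2}{(1+t)^4}>0,\qquad\tilde s_v=\sigma'(v)\big(1-\omega(1-g_v)\big)\ge0, \tag{16}$$

$$y_u=-\Xi'\cdot\big(hg_v\sigma'(u)+3t^2/A\big)\le0,\qquad y_v=\Xi'\cdot hg_u\sigma'(v)\ge0. \tag{17}$$

It follows that $s_u,s_v\ge0$, and $\det\Phi'=s_uy_v+s_v|y_u|$. If $|v|<1+\epsilon$, the first term is positive. If $|v|\ge1+\epsilon$, then $s_v\ge1$ and $g_v>0$, so the second term is positive.

As $|u|\to\infty$, we have $|y_u|\to A^{-1/3}$ and $\liminf s_v\ge1$, uniformly in $v$. Outside the strip, $\Phi'$ does not depend on $v$. By compactness, $\Phi'$ and its inverse are bounded.

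*Step 4: property (G3).* Take $A=16/(\epsilon\min_Shg_u)$. We show that (G3) holds with $K=P^2$ for all large $P$. Three cases follow directly from Step 3:

- If $|s|>\rho$, then $|v|>1$, $\dot s=\dot v$ and $\dot y=y_u\dot u$.
- If $|s|\le\rho$ and $|u|,|v|>1$, only the boundedness of $\Phi'$ and its inverse is needed.
- If $|u|,|v|\le1$, then by (13) the rows of $\Phi'$ are orthogonal and the first has unit length.

In the remaining case, $|s|\le\rho$ and exactly one input lies in $[-1,1]$. Call that input $a$ and the other $b$. Then (G3) reads

$$\dot s^2+P^{-2}\dot y^2\le\dot a^2+P^2\dot b^2,\qquad\dot a^2+P^{-2}\dot b^2\le\dot s^2+P^2\dot y^2. \tag{18}$$

Write $a_s,a_y,b_s,b_y$ for the entries of $(\Phi')^{-1}$. It is enough to find a constant $C$ with

$$s_b^2+y_a^2\le C(1-s_a^2)\qquad\text{and}\qquad s_b^2+y_a^2\le C(1-a_s^2). \tag{19}$$

Indeed, the first inequality of (19) gives

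$$2|s_as_b\dot a\dot b|\le\tfrac12(1-s_a^2)\dot a^2+2C\dot b^2,\qquad P^{-2}\dot y^2\le\tfrac12(1-s_a^2)\dot a^2+2P^{-2}y_b^2\dot b^2$$

once $P^2\ge4C$. Expanding $\dot s^2$ then yields the first inequality of (18) for large $P$. The second follows by the same argument for $(\Phi')^{-1}$, because $a_y^2+b_s^2=(s_b^2+y_a^2)/(\det\Phi')^2$.

Suppose first that $|u|\le1<|v|$, so that $a=u$. Then $0\le s_u\le g_u$. We have $u_s=0$ if $|v|\ge1+\epsilon$, and otherwise

$$0\le u_s=\frac{y_v}{\det\Phi'}=\frac{\sigma'(v)g_u}{\sigma'(v)+(1-\sigma'(v))g_v}\le g_u.$$

On the compact part of $S$ where the second coordinate has modulus at least $1$, the function $g_u$ is bounded away from $1$. This proves (19) in this case.

Suppose next that $|v|\le1<|u|$, so that $a=v$. Since $\Xi'=O((1+t)^{-2})$ in (17), the formulas give

$$s_u^2+y_v^2=O\big((1+t)^{-4}\big),\qquad1-s_v=\omega(1-g_v)\ge c(1+t)^{-4}$$

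for some $c>0$. It remains to bound $1-v_s$ from below. Put

$$p=\frac{|y_u|}{y_v}=\frac{\sigma'(u)g_v}{g_u}+\frac{3t^2}{Ahg_u}.$$

Then $v_s=p/(s_u+s_vp)\ge0$, and so

$$1-v_s=\frac{s_u-(1-s_v)p}{s_u+s_vp}.$$

Use (16), the identity $g_u^2+g_v^2=1$, the inequality $(1+t)^4\le8(1+t^4)$, and the choice of $A$. They show that the numerator is at least

$$\frac{\omega\,\sigma'(u)(1-g_v)}{g_u}+\frac{3\epsilon t^2}{2(1+t)^4}\ \ge\ c'(1+t)^{-2}$$

for some $c'>0$. The denominator is $O((1+t)^2)$. Hence $1-v_s$ is at least a positive multiple of $(1+t)^{-4}$, and (19) follows.

*Step 5: dependence on $\epsilon$.* We use two facts from [3, Chapter 2]. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A finite semialgebraic function of $\epsilon$ is bounded by a power of $1/\epsilon$ for all small $\epsilon>0$.

The map $\Phi$ and its derivative are semialgebraic jointly in $(\epsilon,A,u,v)$, and (G1) and (G2) hold for every $A>0$. Let $P(\epsilon)$ be the infimum of the numbers $P\ge2$ for which (G3) holds with $K=P^2$ for some $A>0$. This function is semialgebraic, and it is finite by Step 4. Choosing an admissible $P\le P(\epsilon)+1$ completes the proof. □

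We can now prove the main result.

**Theorem 10.** *There is an absolute constant $\gamma>0$ such that, for every $\kappa>1$, there is $c_\kappa>0$ with*

$$c_\kappa R^{\,1-\kappa^{-\gamma}}\le T(R,\kappa)\le10R^{\,1-\kappa^{-2000}}\qquad\text{for all }R\ge1.$$

*The lower bound holds for randomized methods, and the upper bound is attained deterministically.*

*Proof.* For the upper bound, use (9) and put $\delta=\kappa-1$. If $\delta\le1/240$, then

$$\kappa^{2000}\ge1+240\delta\ge(1-120\delta)^{-1},$$

so $120\delta\le1-\kappa^{-2000}$. If $\delta>1/240$, then $\kappa^{1998}\ge2660$, so $1-1/(2660\kappa^2)\le1-\kappa^{-2000}$.

For the lower bound, first let $\kappa$ exceed a large absolute constant $\kappa_0$. Apply Lemma 9 with $\epsilon=\kappa^{-1/(3q)}$. Then $K^2<\kappa$, and Theorem 7 gives the exponent

$$\frac{\log2}{\log(2+9\epsilon)}\ge1-7\epsilon\ge1-\kappa^{-1/(4q)}.$$

For $1<\kappa\le\kappa_0$, apply Lemma 8 with $K=\min\{\kappa^{1/3},2\}$. Theorem 7 then gives an exponent at least $\gamma_0\log\kappa\ge1-\kappa^{-\gamma_0}$, for an absolute constant $\gamma_0>0$. Take $\gamma=\min\{\gamma_0,1/(4q)\}$. □

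Finally, we show that the rule (2)–(3) does not attain the optimal cost. The parameter range below includes the values $c=1/2$ and $\mu=10^{-6}$ used in [2].

**Theorem 11.** *Let $\kappa>1$. Run NATR with exact subproblem solutions, any memory $N$, $c=1/2$ and $0<\mu\le1/10$. There are systems satisfying (H1) and (H2), with condition number $\kappa$, arbitrarily large $R$ in (4), and dimension growing with $R$, on which it needs at least $c_\kappa'R$ iterations to halve the residual. Here $c_\kappa'>0$ depends only on $\kappa$.*

*Proof.* Take $\vartheta$ from (12), with $\tau$ small in terms of $\kappa$, and fix $r$ such that $\vartheta=1$ on $[r,\infty)$. The map $F$ will be the identity outside disjoint balls of radius $r$ about the iterates $x_k$. Inside the $k$-th ball, it rotates $x-x_k$ in a fixed plane through the angle $(1-\vartheta(\|x-x_k\|))\phi_k$, where $\phi_k\in[0,\pi]$.

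Any such map satisfies (H1) with $M_0=\kappa^{-1/2}$ and $M_1=\kappa^{1/2}$, and (H2) with an absolute constant $L$. Moreover $F(x_k)=x_k$, and $J_k$ is a plane rotation that we may choose freely.

Start from $x_0=D_0e_1$ with $D_0\ge64r$, and write $D_k=\|x_k\|$. For $k\le D_0/(64r)$, choose $J_k$ so that it maps the unit vector

$$w_k=-a_k\,x_k/D_k+\sqrt{1-a_k^2}\;e_{k+2}$$

to $-x_k/D_k$. The number $a_k$ is chosen below. The trial steps are $tw_k$ with $t=\min\{\Delta_k,D_k\}$, and the predicted reduction is $D_kt-t^2/2$. If $F$ fixes the trial point, the test (3) becomes

$$\frac{\bar f_k-f(x_k)}t+(a_k-\mu)D_k-\frac{(1-\mu)t}2\ge0. \tag{20}$$

The left side is strictly decreasing in $t$. Let $t_k$ be the radius of the form (2) that lies in $[4r,8r)$. Choose $a_k$ to give equality in (20) at $t=t_k$, and put $x_{k+1}=x_k+t_kw_k$.

These choices are admissible. Equality in (3) gives $0\le\bar f_k-f(x_{k+1})\le0.8rD_0$. By induction, throughout the stated range of $k$,

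$$0.98D_0\le D_k\le D_0,\qquad\bar f_k-f(x_k)\le0.8rD_0,\qquad|a_k|\le\tfrac12.$$

Each step creates a new coordinate of size at least $3r$, so the balls are disjoint. The longer trial steps at iteration $k$ have $t\ge2t_k$. Their endpoints are at distance at least $4r$ from $x_{k+1}$ and, by the new coordinates, at least $3r$ from every other iterate. Thus $F$ fixes these points, and (20) rejects them.

NATR therefore generates exactly the points $x_k$. The residual stays at least $0.98D_0$ for $\lfloor D_0/(64r)\rfloor$ iterations, while $R=L\kappa D_0$. □

## 5 Concluding remarks

For square systems whose Jacobian is globally bounded, uniformly nonsingular and Lipschitz, the dimension-free cost of the global phase obeys a power law in the initial residual at every fixed $\kappa>1$. Every limit point $\alpha$ of $\log T(R,\kappa)/\log R$, as $R\to\infty$, satisfies

$$\gamma\log\kappa\le\log\frac1{1-\alpha}\le2000\log\kappa.$$

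No radius rule, acceptance test or amount of memory can remove this power. For $\kappa$ near $1$, Algorithm 1 attains the optimal order of the exponent.

Several questions are not settled here. We have not shown that the limit exists, and the constants in the exponents do not match. For large $\kappa$, our bounds leave $1-\alpha$ between a multiple of $\kappa^{-2}$ and $\kappa^{-\gamma}$, and we have not computed $\gamma$. The hard systems have dimension growing with $R$, so the lower bound makes no claim about a fixed dimension. The results concern evaluations in exact arithmetic, and we have not tested the algorithms numerically.
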